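# Constructing and Refuting Perfect Maps in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We refine the concept of stable independence by recording which single observations destroy an independence statement. With this information a directed perfect map on $n$ variables can be elicited from an expert in polynomial time, or be shown not to exist. The interview consists of independence questions and at most $n$ proposed networks, and no bound on the degree is needed. If hidden and selection variables are allowed, at most $\binom n2+1$ proposals are made. The first bound is optimal up to a constant factor and the second up to a logarithmic factor. We further show that a relation without a directed perfect map can always be refuted by $4n$ of its independences and dependences, and that $n-2$ may be necessary.

## 1 Introduction

The graph of a probabilistic network is often built by questioning a domain expert about the independences among the variables. The best possible outcome is a *perfect map*, or P-map: a graph that displays all independences of the domain and no others. Not every independence relation has one. An interview should therefore end either with a P-map or with a *refutation*, that is, a list of answers that no graph can reproduce.

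Pearl [12] listed necessary conditions for the existence of a directed P-map. De Waal and van der Gaag [20] derived a necessary condition from the stable statements, which survive all further observations. They also sketched how it can guide an interview. Their test may fail to expose a relation that has no P-map, and their questions give only an indication of the graph. It remained open how long a conclusive interview has to be, and how much evidence a refutation requires.

Existing criteria do not settle these matters. Verma and Pearl [19] decide whether a directed P-map exists from the complete list of independences, and Baioletti, Busanello and Vantaggi [3] do so from the dominant triplets. Both lists can be exponentially long. Sadeghi's criterion [15] asks for the existence of a suitable preorder on the variables. No collection of axioms of Pearl's form is sufficient [10]. Even the absence of a separating set for one pair of variables is, on the face of it, a conjunction of $2^{n-2}$ dependences.

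As for construction, the standard algorithms [17] use a number of independence questions that is exponential in the degree. Shiragur, Zhang and Uhler [16] showed that polynomially many questions identify a coarsening of the graph. For the graph itself exponentially many are unavoidable. An interview, however, usually includes a second kind of exchange: the expert is shown a draft network and points out an error in it. Such a *proposal* is an equivalence query in the sense of Angluin [2]. Exploiting the reply is not straightforward. An independence that the draft misses need not identify a superfluous edge, and the independences collected so far need not be those of any graph.

In this paper we show that the two kinds of exchange together allow a P-map to be constructed or refuted in polynomial time (Theorem 6.1). The result covers directed acyclic graphs (DAGs) of arbitrary degree, with or without hidden and selection variables. We determine how many proposals must accompany a polynomial number of questions: $\Theta(n)$ without hidden variables and $\Theta(n^2/\log n)$ with them (Theorem 6.2 and Proposition 6.3). We also prove that a relation has a directed P-map as soon as it agrees with some DAG on any $4n$ triplets (Theorem 5.3). To our knowledge, no polynomial bound was known for either problem.

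Section 2 reviews stability and graphical separation. Section 3 introduces the range of a statement, which gives rise to preorders on the variables, and Section 4 turns such a preorder into a network. Refutations are the subject of Section 5, and the interview is presented in Section 6. Section 7 contains our concluding observations.

## 2 Stability and separation revisited

Let $V$ be a set of $n\ge2$ variables. A *relation* $\mathcal I$ is a set of triplets $\langle X,Y|Z\rangle$ of disjoint subsets of $V$ with $X,Y\neq\varnothing$. We write $\mathcal I\langle X,Y|Z\rangle$ for membership, and take this to be true if $X$ or $Y$ is empty. Juxtaposition denotes union. We reserve the word *statement* for a triplet $\langle a,b|Z\rangle$ with $a,b\in V$. If it belongs to $\mathcal I$, then $Z$ is a *separator* of $a$ and $b$.

The first six of Pearl's conditions are:

**C1:** $\mathcal I\langle X,Y|Z\rangle\Rightarrow\mathcal I\langle Y,X|Z\rangle$;

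**C2:** $\mathcal I\langle X,YW|Z\rangle\Leftrightarrow\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|Z\rangle$;

**C3:** $\mathcal I\langle X,Y|ZW\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;

**C4:** $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|ZW\rangle$;

**C5:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;

**C6:** $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,Y|Z\gamma\rangle\Rightarrow\mathcal I\langle X,\gamma|Z\rangle\vee\mathcal I\langle\gamma,Y|Z\rangle$, for $\gamma\in V$.

A relation that satisfies C1 and C2 is determined by its statements. For $U\subseteq V$, let $G_U$ be the undirected graph on $U$ in which $a$ and $b$ are adjacent unless $\mathcal I\langle a,b|U\setminus ab\rangle$.

**Lemma 2.1** *Let $\mathcal I$ satisfy C1–C6, and let $U\subseteq V$.*

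1. *If $Z$ separates $X$ from $Y$ in $G_U$, then $\mathcal I\langle X,Y|Z\rangle$.*
2. *If $u_0,\dots,u_k$ is a chordless path in $G_U$, then $\neg\mathcal I\langle u_0,u_k|U\setminus u_0\cdots u_k\rangle$.*

*Proof.* Part 1 is due to Pearl and Paz [13]. For part 2 we use induction on $k$, much as is done for trees in [4]. The case $k=1$ holds by definition. Let $k\ge2$ and $Z=U\setminus u_0\cdots u_k$, and suppose $\mathcal I\langle u_0,u_k|Z\rangle$. Part 1 gives $\mathcal I\langle u_k,u_0\cdots u_{k-2}|Zu_{k-1}\rangle$. By C6, $\mathcal I\langle u_0,u_{k-1}|Z\rangle$ or $\mathcal I\langle u_{k-1},u_k|Z\rangle$. In the first case C2 and C4 give $\mathcal I\langle u_0,u_{k-1}|Zu_k\rangle$, against the induction hypothesis. In the second case C5 and C4 show that $u_{k-1}$ and $u_k$ are not adjacent. □

Under C1–C6, therefore, the stable part of $\mathcal I$ is exactly separation in $G_V$. Contrary to a remark in [20], transitivity of the stable part thus follows from Pearl's conditions. To get further we must look at the unstable statements.

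To accommodate hidden and selection variables we use ancestral graphs [14]. We consider graphs with at most one edge per pair of vertices, which is a *line* $u-v$, an *arrow* $u\to v$, or a *bidirected edge* $u\leftrightarrow v$. A vertex $u$ is *anterior* to $v$ if $u=v$ or some path from $u$ to $v$ consists of lines and forward arrows. We write $\operatorname{ant}(X)$ for the set of vertices anterior to a member of $X$, and call $X$ an *anterior set* if $\operatorname{ant}(X)=X$. A graph $D$ is *ancestral* if no edge has an arrowhead at an endpoint of a line, or at a vertex that is anterior to the other end of that edge.

A *collider walk* has two arrowheads at each occurrence of an inner vertex; a single edge qualifies. If its ends are distinct, it can be shortened to a collider path. The undirected graph $D^a_U$ joins two vertices of $U$ if the induced subgraph $D_U$ has a collider path between them. For a DAG this is the moral graph of $D_U$. We define
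$$\mathcal I_D\langle X,Y|Z\rangle\iff Z\text{ separates }X\text{ from }Y\text{ in }D^a_{\operatorname{ant}(XYZ)}.$$
This is m-separation [14], and for a DAG it is d-separation. The graph $D$ is a P-map of $\mathcal I$ if $\mathcal I_D=\mathcal I$. In that case $G_U=D^a_U$ for every anterior set $U$.

We study three families: the DAGs $\mathcal F_d$, the ancestral graphs without lines $\mathcal F_h$, and all ancestral graphs $\mathcal F_s$. The following facts are known.

- **R1.** The relations of graphs in $\mathcal F_h$ are those obtained from DAGs by hiding variables. The relations of graphs in $\mathcal F_s$ are those obtained by hiding some variables and conditioning on others [14].
- **R2.** The relation of an ancestral graph satisfies C1–C6 [9; 15, Propositions 1 and 2].
- **R3.** Every ancestral graph has the same relation as a *maximal* one, in which each non-adjacent pair has a separator [14].
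- **R4.** If two ancestral graphs have the same adjacencies, and each non-adjacent pair has a separator common to both, then they have the same relation.

R4 is a form of the equivalence theorem of Spirtes and Richardson [18]; see also [1]. By that theorem, maximal ancestral graphs with the same adjacencies have the same relation if they agree on the collider status of unshielded triples and of the vertices discriminated by common discriminating paths. In both cases the vertex is a collider exactly if it lies outside a given separator of the two ends.

A *component* of a graph is a connected component with respect to its lines. A component $K$ is *terminal* in an anterior set $A\supseteq K$ if no arrow leads from $K$ to a vertex of $A$. If $B\subsetneq A$ are anterior sets of an ancestral graph, then $A\setminus B$ contains a terminal component of $A$.

**Lemma 2.2** *Let $D$ be ancestral and let $K$ be terminal in $A$. A chordless path in $D^a_A$ with both ends outside $K$ avoids $K$.*

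*Proof.* If $K$ contains a line, then no edge joins $K$ to $A\setminus K$. Otherwise $K$ is a single vertex, at which all its edges in $D_A$ have an arrowhead. Concatenating collider paths shows that its neighbours in $D^a_A$ are pairwise adjacent. □

## 3 The range of a statement

In this section we introduce two notions that describe how a single observation affects a statement.

**Definition 3.1 (Range)** *The* range *of a statement $\langle a,b|Z\rangle\in\mathcal I$ consists of $abZ$ and all further variables $u$ with $\mathcal I\langle a,b|Zu\rangle$. The other variables* destroy *the statement.*

**Definition 3.2 (Mediation)** *A separator $W$ of $a$ and $b$ is* irredundant *if no set $W\setminus w$, $w\in W$, is a separator of $a$ and $b$. We write $[a\,z\,b]$ if $z$ belongs to an irredundant separator of $a$ and $b$.*

Any separator can be shrunk to an irredundant one by $O(n^2)$ membership tests. The next lemma is close to known rules of causal discovery [7, 11, 16].

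**Lemma 3.3** *Let $\mathcal I=\mathcal I_D$ with $D$ ancestral.*

1. *Every range is an anterior set and contains all endpoints of lines.*
2. *If $[a\,z\,b]$, then $z$ is anterior to $a$ or to $b$.*

*Proof.* Let $v$ be in the range of $\langle a,b|Z\rangle$, and let $u$ be anterior to $v$. If $u\in\operatorname{ant}(abZ)$, then $u$ is in the range by the definition of $\mathcal I_D$. Otherwise the component of $v$ is disjoint from $\operatorname{ant}(abZ)$ and terminal in $A=\operatorname{ant}(abZv)$. Since $Zv$ separates $a$ from $b$ in $D^a_A$, so does $Z$, by Lemma 2.2. As $\operatorname{ant}(abZu)\subseteq A$, we find $\mathcal I\langle a,b|Zu\rangle$. A component that contains a line is an anterior set, and it either lies in $\operatorname{ant}(abZ)$ or has no edge to that set. In both cases it lies in the range.

For part 2, let $W\not\subseteq\operatorname{ant}(ab)$ be a separator and put $A=\operatorname{ant}(abW)$. A terminal component of $A$ outside $\operatorname{ant}(ab)$ contains some $w\in W$. By Lemma 2.2, $W\setminus w$ separates $a$ from $b$ in $D^a_A$. Hence $W$ is not irredundant. □

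A collection of ranges defines a preorder: $u\preceq v$ if every range of the collection that contains $v$ also contains $u$. We use the following notation for any preorder. We write $u\sim v$ if $u\preceq v\preceq u$, and $u\prec v$ if $u\preceq v$ but $v\not\preceq u$. A *class* is an equivalence class of $\sim$. The set ${\downarrow}X$ consists of all $u$ with $u\preceq x$ for some $x\in X$, and $X$ is *closed* if ${\downarrow}X=X$. Thus ${\downarrow}ab$ is the smallest closed set containing $a$ and $b$.

When the family under consideration is $\mathcal F_s$, we let $S$ be the set of all $u$ with $u\preceq v$ for every $v$. For the other two families we let $S=\varnothing$. So $S$ is empty or a class.

We now state two conditions. The second takes the place of Pearl's seventh condition, chordality.

**C8:** $[a\,z\,b]\Rightarrow z\preceq a\vee z\preceq b$;

**C9:** $[\alpha\,\beta\,\gamma]\wedge[\beta\,\gamma\,\delta]\Rightarrow(\beta\preceq\alpha\wedge\neg[\beta\,\alpha\,\delta])\vee(\gamma\preceq\delta\wedge\neg[\gamma\,\delta\,\alpha])$, for distinct $\alpha,\beta,\gamma,\delta$ with $\beta\notin S$.

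**Proposition 3.4** *Let $\mathcal I$ have a P-map $D$ in the family under consideration, and let $\preceq$ be defined by any collection of its ranges. Then closed sets are anterior in $D$, the lines of $D$ lie within $S$, and C8 and C9 hold.*

*Proof.* Everything except C9 is immediate from Lemma 3.3. In C9, $\beta$ is not an endpoint of a line, and neither is any vertex to which $\beta$ is anterior. So $\beta$ is anterior to some $\mu\in\{\alpha,\beta,\gamma,\delta\}$ that is anterior to none of the other three. By Lemma 3.3, $\mu$ mediates between no two of them. Hence $\mu$ is $\alpha$ or $\delta$. If $\mu=\alpha$, the first alternative holds. If $\mu=\delta$, then $\gamma$, being anterior to $\beta$ or $\delta$, is anterior to $\delta$, and the second alternative holds. □

## 4 From preorders to networks

In this section $\mathcal I$ satisfies C1–C6 and $\preceq$ is an arbitrary preorder. We construct an ancestral graph from $\preceq$ and establish when it displays only true independences. Related constructions occur in [5, 15].

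We call $\preceq$ *monotone* if $G_U\subseteq G_{U'}$ for all closed $U\subseteq U'$. A statement $\langle a,b|Z\rangle\in\mathcal I$ is *explained* if $Z$ separates $a$ from $b$ in $G_{{\downarrow}abZ}$. By Lemma 2.1 this means that it is stable among the variables of ${\downarrow}abZ$. A graph is *typed* by $\preceq$ if its lines join equivalent variables, its arrows $u\to v$ have $u\prec v$, and its bidirected edges join incomparable variables.

**Definition 4.1 (Graph of a preorder)** *$H$ is the graph typed by $\preceq$ in which $a$ and $b$ are adjacent exactly if they are adjacent in $G_{{\downarrow}ab}$. For a class $T$, let $P_T$ be the set of all $p$ with $t\not\preceq p$ for $t\in T$. The undirected graph $\Gamma_T$ on $TP_T$ has the adjacencies of $H$ and, in addition, joins all pairs in $P_T$.*

**Definition 4.2 (Regularity)** *The preorder is* regular *if the following hold.*

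- **P1.** *$\Gamma_T$ is chordal for every class $T\ne S$.*
- **P2.** *There are no $x\sim x'$ and $y\sim y'$, with $x$ and $y$ incomparable, such that $G_{{\downarrow}xy}$ contains the path $y,x,x',y'$ but neither of the edges $yx'$ and $xy'$.*

**Lemma 4.3** *If $\preceq$ is monotone and satisfies C9 but is not regular, then an unexplained statement of $\mathcal I$ can be found in polynomial time, with $O(n^3)$ membership tests.*

*Proof.* Consider a path $u_0,\dots,u_k$, $k\ge2$, in $G_U$ with $U={\downarrow}u_0u_k$, on which $u_{k-1}$ is the only neighbour of $u_k$. By Lemma 2.1, $U\setminus u_0\cdots u_{k-2}u_k$ is a separator of $u_0$ and $u_k$. Shrink it to an irredundant one. Either the result misses the path, and we have an unexplained statement, or $[u_0\,u_{k-1}\,u_k]$ holds.

In each case below we give at most four such paths whose mediations together would violate C9. One of them must therefore yield an unexplained statement. For a class $T$ and $d\in TP_T$, the graph $G_{{\downarrow}Td}$ contains the lines of $H$ within $T$, by monotonicity. Its edges between $d$ and $T$ are those of $H$.

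A chordless cycle of length at least four in $\Gamma_T$ has at most two vertices in $P_T$, and two such vertices are consecutive. There are thus three cases.

a. The cycle is $d,x_1,\dots,x_m$ with $m\ge3$ and all $x_i\in T$. Take the paths $(x_m,\dots,x_1)$, $(x_2,\dots,x_m,d)$, $(x_2,x_1,d)$ and, if $d\in T$, also $(x_m,d,x_1)$. Apply C9 to $(x_1,x_2,x_m,d)$.

b. The cycle is $p,x_1,\dots,x_m,q$ with $m\ge2$ and $p,q\in P_T$. Take $(x_m,\dots,x_1,p)$ and $(x_1,\dots,x_m,q)$. Apply C9 to $(p,x_1,x_m,q)$.

c. P2 fails. Take $(y,x,x')$ and $(x,x',y')$. Apply C9 to $(y,x,x',y')$.

Finding the cycle or path requires only $H$ and, for all classes $T,T'$, the edges of $G_{{\downarrow}TT'}$ within $TT'$. This takes $O(n^3)$ tests. □

Let $L$ be typed by $\preceq$ and let $U$ be closed. A *district* $\Delta$ of $L_U$ is a connected component with respect to lines and bidirected edges. Let $Q(\Delta)$ be the set of all $u\in U$ with $u\to d$ or $u\leftrightarrow d$ for some $d\in\Delta$. The undirected graph $M_U(L)$ joins two vertices if they are adjacent in $L_U$ or lie in a common set $Q(\Delta)$. It grows with $U$.

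The next lemma is a variant of the passage from the pairwise to the global Markov property [9].

**Lemma 4.4** *Let P2 hold, and let $L$ be a graph typed by $\preceq$ whose non-adjacent pairs satisfy $\mathcal I\langle a,b|{\downarrow}ab\setminus ab\rangle$. Then $G_U\subseteq M_U(L)$ for every closed $U$.*

*Proof.* We use induction on $|U|$. Let $T_1,\dots,T_s$ be the maximal classes of $U$. Call their members *top vertices*, and let $C$ be the rest of $U$. No arrow of $L_U$ leaves a top vertex. By assumption,
$$\text{an edge }ab\text{ of }G_U\text{ with }U={\downarrow}ab\text{ is an edge of }L.\tag{1}$$

*Step 1.* Let a top vertex $t$, say in $T_1$, have no bidirected edge in $L_U$. Its set $N$ of neighbours in $L_U$ lies in ${\downarrow}t$. We show, as part of the induction, that $\mathcal I\langle t,U\setminus tN|N\rangle$. All edges of $G_U$ at $t$ then belong to $L$.

For $s=1$ use (1) and Lemma 2.1. For $s=2$, (1) shows that $t$ has no neighbour in $T_2$. Hence $\mathcal I\langle t,T_2|U\setminus tT_2\rangle$, which C5 combines with the claim for $U\setminus T_2$. For $s\ge3$, apply C2 to the claims for $U\setminus T_2$ and $U\setminus T_3$.

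*Step 2.* Let $X$ be the set of top vertices of a district $\Delta$, and let $Y$ be the set of the other top vertices. Put $Q_0=Q(\Delta)\cap C$ and $R=C\setminus Q_0$. We show that all neighbours of $X$ in $G_U$ lie in $XQ_0$.

This is true in $M_U(L)$, because a top vertex can belong only to the set $Q$ of its own district. For $s=1$ we are done by (1). Let $s\ge2$. The induction hypothesis for the sets $CT_i$, with C2, gives $\mathcal I\langle X,R|Q_0\rangle$. By C5 and C4 it remains to prove $\mathcal I\langle X,Y|C\rangle$. For $s\ge3$ this follows in the same way from the sets $CT_iT_j$.

For $s=2$ we show that $G_U$ has no edge $xx'$ with $x\in X$ and $x'\in Y$. By (1), edges between $T_1$ and $T_2$ are bidirected edges of $L$, so they do not join $X$ to $Y$. We may thus assume $x,x'\in T_1$. By induction, $\mathcal I\langle x,x'|CT_1\setminus xx'\rangle$. If $x$ had no neighbour in $T_2$, then $\mathcal I\langle x,T_2|CT_1\setminus x\rangle$, and C5 and C4 would exclude the edge $xx'$. So $x$ has a neighbour $y\in X\cap T_2$. Likewise $x'$ has a neighbour $y'\in Y\cap T_2$. This contradicts P2.

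*Step 3.* Let $ab$ be an edge of $G_U$ that is not in $L$. Suppose that $a$ is a top vertex, with district $\Delta$. Step 1 gives $a\in Q(\Delta)$, and Steps 2 and 1 give $b\in Q(\Delta)$.

Now suppose $a,b\in C$. By induction we may assume $\mathcal I\langle a,b|C'\rangle$, where $C'=C\setminus ab$. Suppose that no $Q(\Delta)$ contains both variables. Let $X_a$ consist of the top vertices of the districts with $a\in Q(\Delta)$, and $X_b$ of the other top vertices. Step 2 gives $\mathcal I\langle X_a,b|aC'\rangle$ and $\mathcal I\langle aX_a,X_b|bC'\rangle$. Two applications of C5 yield $\mathcal I\langle aX_a,bX_b|C'\rangle$. By C4, $ab$ is not an edge, a contradiction. □

For the rest of this section let $\preceq$ be regular. A chordal graph is complete or has two non-adjacent simplicial vertices. By repeatedly removing a simplicial vertex outside $P_T$, we can therefore order each class $T\ne S$ such that
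$$\text{the neighbours of }t\in T\text{ that lie in }P_T\text{ or are earlier in }T\text{ form a clique of }\Gamma_T.\tag{2}$$
The *network* of $\preceq$ is the graph $D$ obtained from $H$ by directing every line outside $S$ from its earlier to its later end. It is typed by the preorder $\le$ that refines $\preceq$ by these orders. No arrowhead meets $S$, so $D$ is ancestral.

Let $K\subseteq T\ne S$ be a component of $H$, and let $P(K)$ be the set of vertices of $P_T$ that have a neighbour in $K$. A *root* is a vertex of $K$ that is adjacent to all of $P(K)$.

**Lemma 4.5** *Every component of $H$ outside $S$ has a root. For closed $U$ the following hold.*

1. *If $a,b\in Q(\Delta)$ for a district $\Delta$ of $H_U$, then there are components $K_1,\dots,K_m\subseteq\Delta\setminus S$ such that $a,r_1,\dots,r_m,b$ is a collider walk in $H$ for every choice of roots $r_i\in K_i$.*
2. *$D^a_U=M_U(H)$.*

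*Proof.* Let $r$ be the earliest vertex of $K$ and let $p\in P(K)$. A shortest path from $p$ to $r$ through $K$ is a single edge, since otherwise its latest vertex in $K$ would violate (2). So $r$ is a root.

For part 1, note that $\Delta$ misses $S$, because no arrowhead meets $S$. Choose components with $a\in P(K_1)$, $b\in P(K_m)$, and a bidirected edge between any two consecutive ones. If $K_i\ni x\leftrightarrow y\in K_{i+1}$, then $y\in P(K_i)$, so $r_i\leftrightarrow y$. Then $r_i\in P(K_{i+1})$, so $r_i\leftrightarrow r_{i+1}$. This proves part 1, and with it $M_U(H)\subseteq D^a_U$.

Conversely, take a shortest collider path $a,x,y,\dots$ of $D_U$ between non-adjacent vertices $a$ and $b$. Suppose that its first edge is a line of $H$. By (2), $a$ and $y$ are adjacent, so $y\ne b$. Then $x\leftrightarrow y$, hence $a\leftrightarrow y$, and the path can be shortened. The last edge is treated alike. So the path is a collider path of $H$, and $a,b$ lie in a common $Q(\Delta)$. □

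**Theorem 4.6** *Let $\preceq$ be regular, and let $M_U(H)\subseteq G_U$ for every closed $U$. Then its network $D$ satisfies $\mathcal I_D\subseteq\mathcal I$, and $\mathcal I_D$ contains every explained statement.*

*Proof.* By Lemmas 4.4 and 4.5, $G_U=M_U(H)=D^a_U$ for closed $U$. Closed sets are anterior in $D$, so explained statements belong to $\mathcal I_D$.

For non-adjacent $a,b$, put $U={\downarrow}ab$ and $E_{ab}=\{u: u\le a\text{ or }u\le b\}$. We first prove $\mathcal I\langle a,b|E_{ab}\setminus ab\rangle$. If this fails, $G_U$ has a chordless path from $a$ to $b$ whose inner vertices, at least one, lie outside $E_{ab}$. Such a vertex belongs to a maximal class $T\ne S$ of $U$, and is later than whichever of $a,b$ lie in $T$. So the latest vertex $t$ of the path in $T$ is an inner vertex. Its two neighbours on the path lie in $P_T$ or are earlier in $T$. Let $\Delta$ be its district in $H_U$.

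- If $t$ has no bidirected edge in $H_U$, then both are neighbours of $t$ in $H$. By (2) they are adjacent in $H$, or both lie in $P_T$ and hence in $Q(\Delta)$.
- If $t\leftrightarrow p$ in $H_U$, then by (2) every earlier neighbour $t'\in T$ of $t$ in $H$ has $t'\leftrightarrow p$. So both neighbours on the path lie in $Q(\Delta)$.

In either case the path has a chord, a contradiction.

Call an anterior set $A$ of $D$ *good* if $\mathcal I\langle a,b|(E_{ab}\cap A)\setminus ab\rangle$ for all non-adjacent $a,b\in A$. We have shown that $V$ is good. For good $A$, Lemma 4.4 applies to $D_A$ and the restrictions of $\mathcal I$ and $\le$ to $A$. Here P2 is vacuous, since only members of $S$ can be equivalent to another variable. Thus $G_W\subseteq D^a_W$ for $W=A$ and for each $W=E_{ab}\cap A$.

Let $K$ be terminal in $A$, let $a,b\in A\setminus K$ be non-adjacent, and put $W=E_{ab}\cap A$. They are not adjacent in $D^a_W\subseteq G_{{\downarrow}ab}$. As $K$ misses $W$ or is terminal in it, Lemma 2.2 shows that $W\setminus abK$ separates them in $D^a_W$, and hence in $G_W$. So $A\setminus K$ is good.

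It follows that all anterior sets $A$ are good and satisfy $G_A\subseteq D^a_A$. Lemma 2.1 now gives $\mathcal I_D\subseteq\mathcal I$. □

The hypothesis of Theorem 4.6 concerns exponentially many sets. We reduce it to a short list of tests. For a root $u$, let $B(u)$ consist of the roots of its component and all $v\prec u$. For any other variable let $B(u)={\downarrow}u$. The *tests* of $\preceq$ are the following statements.

- **T1.** For each non-root $w$ in a component $K$ outside $S$: one statement $\langle p,w|W\rangle$, where $p\in P(K)$ is not adjacent to $w$ and $W$ is an irredundant separator obtained by shrinking ${\downarrow}pw\setminus pw$.
- **T2.** For each edge $uv$ of $H$: the statement $\langle u,v|B(u)B(v)\setminus uv\rangle$.

**Lemma 4.7** *Let $\preceq$ be monotone and regular, and let every test that belongs to $\mathcal I$ be explained. Let $F$ be an ancestral graph such that*

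- *closed sets are anterior in $F$, its lines lie within $S$, and its adjacent pairs are adjacent in $H$;*
- *the sets $W$ in T1 are irredundant separators in $\mathcal I_F$, and $\mathcal I_F$ agrees with $\mathcal I$ on T2.*

*Then $M_U(H)\subseteq F^a_U$ for every closed $U$.*

*Proof.* Let a root $x$ be joined to a non-root $w$ by a line of $H$, and consider the test $\langle p,w|W\rangle$. It is explained, and $x$ is a common neighbour of $p$ and $w$ in $G_{{\downarrow}pw}$. So $x\in W$. Since $x\not\preceq p$, Lemma 3.3 shows that $x$ is anterior to $w$ in $F$. In particular $F$ has no arrow $w\to x$. It follows that every set $B(u)$ is anterior in $F$.

A test of type T2 cannot be explained, so it is not in $\mathcal I$ and not in $\mathcal I_F$. For every edge $uv$ of $H$, therefore, $F$ has a collider path from $u$ to $v$ within $B(u)B(v)\subseteq{\downarrow}uv$.

Now let $a,b\in Q(\Delta)$ be distinct. In the walk of Lemma 4.5, choose each $r_i$ so that $F$ has no arrow from $r_i$ to another root of $K_i$. Replace each edge of the walk by the collider path just found. If $u$ is next to $r_i$ on the walk, then $r_i\not\preceq u$. Hence $F$ has no arrow from $r_i$ into $B(u)B(r_i)$, and it has no line at $r_i$. The replacing paths thus have arrowheads at $r_i$, and together they form a collider walk in $F_U$. □

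## 5 Short refutations

In this section $\preceq$ is the preorder defined by *all* ranges of $\mathcal I$. We derive necessary and sufficient conditions for the existence of a P-map, and then show that their violations have short witnesses. Call two variables *confounded* if they are incomparable and have no separator.

**C10:** $\mathcal I\langle R\setminus R',R'\setminus R\,|\,R\cap R'\rangle$ for any two ranges $R$ and $R'$;

**C11:** if $\mathcal I\langle a,b|Z\rangle$, then no chain of confounded pairs within $abZ$ links $a$ to $b$.

The definition of $\preceq$ lets us add the members of ${\downarrow}abZ$ to a separator $Z$ one at a time. By Lemma 2.1, every statement of $\mathcal I$ is then explained. The next lemma allows variables to be removed. The two properties correspond to Sadeghi's ordered upward and downward stability [15].

**Lemma 5.1** *Let $\mathcal I$ satisfy C1–C6 and C8. Suppose that $\mathcal I\langle a,b|Wz\rangle$, where $z\not\preceq a$, $z\not\preceq b$, and $z\prec w$ for no $w\in W$. Then $\mathcal I\langle a,b|W\rangle$.*

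*Proof.* We use induction on $|W|$. By C8, $Wz$ is not irredundant. If $z$ can be deleted we are done. Otherwise $W=W'w$ with $\mathcal I\langle a,b|W'z\rangle$, and induction gives $\mathcal I\langle a,b|W'\rangle$. The range of this statement contains $z$. If $z\sim w$, it also contains $w$, as required.

If not, then $z\not\preceq w$. By C6 we may assume $\mathcal I\langle a,w|W'z\rangle$. Induction gives $\mathcal I\langle a,w|W'\rangle$, and C2 and C4 give $\mathcal I\langle a,b|W'w\rangle$. □

Removing maximal classes one variable at a time shows that $\preceq$ is monotone. Consequently, two variables are adjacent in $H$ exactly if they have no separator.

**Theorem 5.2** *A relation has a P-map in $\mathcal F_d$ if and only if it satisfies C1–C6, C8, C9 and C10. It has a P-map in $\mathcal F_h$, or in $\mathcal F_s$, if and only if it satisfies C1–C6, C8, C9 and C11, with $S$ as defined for that family.*

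*Proof.* R2 and Proposition 3.4 give the necessity of C1–C6, C8 and C9. Ranges $R,R'$ of a DAG are anterior sets. In the moral graph of $RR'$ each edge lies within $R$ or within $R'$, which gives C10. In a maximal ancestral P-map (R3), confounded pairs are joined by bidirected edges. A chain of them is a collider walk, which gives C11.

For sufficiency, note that C10 provides a separator for any two incomparable variables. It thus implies C11 and excludes bidirected edges from $H$. In all three cases $\preceq$ is regular by Lemma 4.3, and its network belongs to the family. By Theorem 4.6 it suffices to prove $M_U(H)\subseteq G_U$ for closed $U$. By Lemma 4.5, we need only show that the ends of a collider path $a,x_1,\dots,x_m,b$ of $H_U$ are adjacent in $G_U$.

We use induction on $m$. By monotonicity we may take $U={\downarrow}abx_1\cdots x_m$, and the case $m=0$ is clear.

If $U\ne{\downarrow}ab$, then some $x_i$ lies in a maximal class of $U$ outside ${\downarrow}ab$. By induction it is adjacent to $a$ and $b$ in $G_U$. Were $a$ and $b$ not adjacent, Lemma 5.1 would give $\mathcal I\langle a,b|U\setminus abx_i\rangle$, against Lemma 2.1.

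If $U={\downarrow}ab$, then $x_1\not\preceq a$ forces $x_1\preceq b$, and $x_m\not\preceq b$ forces $x_m\preceq a$. An arrow $a\to x_1$ would give $x_m\preceq a\preceq x_1\preceq b$. So $a\leftrightarrow x_1$, and likewise $x_m\leftrightarrow b$. The path is a chain of confounded pairs, and C11 shows that $a$ and $b$ are adjacent in $G_U$. □

A *refutation* of $\mathcal I$ for a family is a set of triplets on which no graph of the family agrees with $\mathcal I$.

**Theorem 5.3 (Short refutations)** *A relation without a P-map in $\mathcal F_d$ has a refutation of at most $4n$ triplets. A relation without a P-map in $\mathcal F_h$, or in $\mathcal F_s$, has one of $O(n^2)$ triplets. For $n\ge4$ there is a relation that has no P-map in $\mathcal F_s$, and for none of the three families a refutation of fewer than $n-2$ triplets.*

*Proof.* A violation of C1–C6 involves at most four triplets. An irredundant separator, and hence a mediation, is certified by at most $n-1$ triplets. So is a range. A fact $u\not\preceq v$, and hence for $\mathcal F_s$ a fact $u\notin S$, is certified by at most three. These facts hold in every relation that agrees with $\mathcal I$ on the certifying triplets. For $\mathcal F_d$, violations of C8, C9 and C10 thus take at most $n+5$, $4(n-1)$ and $2n-1$ triplets, respectively. For the other families, violations of C8 and C9 take $O(n)$.

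Suppose that only C11 fails, at $\langle a,b|Z\rangle$. Then $\preceq$ is monotone and regular, and all statements of $\mathcal I$ are explained. With $U={\downarrow}abZ$ we have $\mathcal I\langle a,b|U\setminus ab\rangle$, while $a$ and $b$ are adjacent in $M_U(H)$. Take this statement together with

- certificates for all facts $u\not\preceq v$;
- one statement of $\mathcal I$ for each non-adjacent pair of $H$;
- certificates for the at most $n$ irredundant separators of T1, and the statements of T2.

These are $O(n^2)$ triplets. By Lemma 3.3, a graph $F$ of the family that agrees with $\mathcal I$ on them meets the hypotheses of Lemma 4.7. So $a$ and $b$ are adjacent in $F^a_U$, which contradicts $\mathcal I_F\langle a,b|U\setminus ab\rangle$.

For the lower bound let $T=V\setminus ab$. Let $\mathcal I$ consist of $\langle a,b|\varnothing\rangle$, $\langle a,b|T\rangle$ and their mirror images. It violates C8. For an ordering $t_1,\dots,t_{n-2}$ of $T$, take the DAG with $t_i\to t_j$ for $i<j$, with $a\to t_i$ for odd $i$, and with $b\to t_i$ for even $i$. Its relation contains $\mathcal I$.

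Let $\langle x,y|Z\rangle\notin\mathcal I$ be a statement of this DAG, and let $j$ be the largest index in it. In the relevant moral graph each $t_i$ with $i<j$ is adjacent to all other vertices, and so belongs to $Z$. Hence $Z\cap T$ and $xyZ\cap T$ are initial segments of the ordering, differing in at most one element. At least one of them is a non-empty proper subset of $T$.

For a random ordering, a given triplet outside $\mathcal I$ therefore holds with probability at most $1/(n-2)$, since by C2 it implies a statement outside $\mathcal I$. On any set of fewer than $n-2$ triplets, some such DAG agrees with $\mathcal I$. □

## 6 Application to network construction

In this section an expert holds an arbitrary relation $\mathcal I$. A *question* asks whether a given triplet belongs to $\mathcal I$. A *proposal* is a graph $D$ from the chosen family. The expert accepts it if $\mathcal I_D=\mathcal I$. Otherwise the expert rejects it and names any triplet on which the two relations differ.

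**Theorem 6.1 (Construction)** *For each of the three families there is a deterministic polynomial-time procedure that returns a P-map of $\mathcal I$ in the family if one exists, and a refutation otherwise. It asks $O(n^5)$ questions. It makes at most $n$ proposals for $\mathcal F_d$, and at most $\binom n2+1$ for $\mathcal F_h$ and $\mathcal F_s$. If a P-map exists, every proposal displays only true independences.*

*Proof.* Assume first that $\mathcal I$ has a P-map $F$ in the family. We maintain a collection of ranges, initially empty, and its preorder $\preceq$. By Proposition 3.4, C9 holds and $G_U=F^a_U$ for closed $U$. Hence $\preceq$ is monotone, and an explained statement remains explained when ranges are added.

An unexplained statement $\langle a,b|Z\rangle\in\mathcal I$ allows us to *refine* $\preceq$. Put $U={\downarrow}abZ$ and find a shortest path from $a$ to $b$ in $G_U$ that avoids $Z$. Add the other variables of $U$ off this path to $Z$, one at a time. By Lemma 2.1, some $u\in U$ destroys the current statement. We add the range of that statement to the collection. It contains $abZ$ but not $u$, so at least one pair leaves the preorder. There are thus at most $n(n-1)$ refinements.

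The procedure performs the following steps, returning to step 1 after each refinement.

1. Compute $H$. If $\preceq$ is not regular, find an unexplained statement by Lemma 4.3 and refine.
2. Compute the tests T1 and T2. If a test that belongs to $\mathcal I$ is unexplained, refine. Do the same if the statement last stored in step 3 is unexplained.
3. Propose the network $D$ of $\preceq$. If it is accepted, stop. Otherwise extract a statement of $\mathcal I\setminus\mathcal I_D$ from the reply, store it, and refine.

When step 3 is reached, Lemma 4.7 gives $M_U(H)\subseteq F^a_U=G_U$ for all closed $U$. By Theorem 4.6, $\mathcal I_D\subseteq\mathcal I$ and $\mathcal I_D$ contains every explained statement. A reply therefore lies in $\mathcal I\setminus\mathcal I_D$. By C2 it yields a statement in this difference, and that statement is unexplained.

The graph $D$ belongs to the family. For $\mathcal F_h$ and $\mathcal F_s$ this is clear. For $\mathcal F_d$, each edge of the moral graph $F^a_{{\downarrow}ab}$ lies within ${\downarrow}a$ or within ${\downarrow}b$, so $H$ has no bidirected edges. There are at most $n^2$ passes, each of which takes polynomial time and $O(n^3)$ questions.

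To count the proposals, let $D$ and $D'$ be consecutive ones, with preorders $\preceq$ and $\preceq'$. If $a$ and $b$ are not adjacent in $D$, then $\langle a,b|{\downarrow}ab\setminus ab\rangle$ is explained for $\preceq$, and hence for $\preceq'$. It therefore holds in both graphs. The stored statement holds in $D'$ but not in $D$. By R4, the adjacencies of $D'$ form a proper subset of those of $D$. So at most $\binom n2$ proposals are rejected.

For $\mathcal F_d$, let $uv$ be an adjacency that is lost, with $u\preceq v$. Then $u$ and $v$ are not adjacent in $F$, but they are adjacent in $F^a_{{\downarrow}v}$. They thus have a common child $c\preceq v$, and $c\sim v$. If $c\preceq'v$, they would still be adjacent in $D'$. So a class has been split, which can happen at most $n-1$ times.

For an arbitrary relation we run the same procedure. We stop as soon as a step cannot be carried out as described or one of the bounds would be exceeded. The triplets asked or named up to that point form a refutation. Indeed, the relation of a graph that agreed with them could have produced the same run, and we have shown that such a run does not fail. □

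We now show that the number of proposals cannot be reduced substantially. The final output of a procedure is counted as a proposal.

**Theorem 6.2 (Lower bounds)** *Consider a deterministic procedure that asks at most $q$ questions and finds a P-map in the family whenever one exists. Let $k\ge2$.*

1. *For each family, if $q+n<\binom{\lceil n/2\rceil}{k}$, then in some interview at least $\lfloor n/(2k)\rfloor$ proposals are rejected.*
2. *For $\mathcal F_h$ and $\mathcal F_s$, if $q+n^2<2^k$, then in some interview at least $\frac n2\lfloor n/(4k+2)\rfloor$ proposals are rejected.*

*Proof.* An adversary answers according to a current graph. When a proposal is a P-map of the current relation, the adversary *moves* to a graph whose relation has one extra statement, together with its mirror image. It chooses a statement that has not been denied before, and names it in the rejection. All earlier answers remain valid. It suffices to show that a move is available until the stated number of rejections is reached.

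For part 1, start with a complete DAG. A move chooses $k$ unused variables, places them next in the topological order, and deletes the arrow between the last two, $a$ and $b$. All earlier variables are common parents of $a$ and $b$, and all later ones are common children. So the only new statement is $\langle a,b|Z\rangle$, with $Z$ the set of earlier variables. Before each of the first $\lfloor n/(2k)\rfloor$ moves at least $\lceil n/2\rceil$ variables are unused. Different $k$-sets give different statements, and at most $q+n$ statements have been denied.

For part 2, put $m=\lfloor n/(4k+2)\rfloor$. Take disjoint sets $W_1,\dots,W_m$ of size $2k$, with union $W$. The other variables are $v_1,\dots,v_m$ and $u_1,\dots,u_s$, where $s\ge n/2$; we call these the sinks. We keep sets $N_{ij}\subseteq W_j$, initially empty. The graph is as follows.

- The members of $W$ are pairwise non-adjacent.
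- Initially any two sinks are joined by a bidirected edge.
- A variable $w\in W_j$ has $w\leftrightarrow v_j$, has $w\leftrightarrow u_i$ if $w\in N_{ij}$, and has arrows to all other sinks.

A move deletes an edge $u_i\leftrightarrow v_j$ and makes $N_{ij}$ a $k$-set that differs from all other sets $N_{i'j}$.

Throughout, the separators of two members of $W$ are exactly the subsets of the rest of $W$. For a deleted edge, $W\setminus N_{ij}$ is a separator of $u_i$ and $v_j$. Any separator $Z$ of this pair contains $W\setminus N_{ij}$, and $\operatorname{ant}(Z)$ misses $N_{ij}$. Every other sink has a parent in $N_{ij}$, so $Z=W\setminus N_{ij}$. A move thus adds exactly one statement. Of the $\binom{2k}k\ge2^k$ choices, at most $q+sm+s\le q+n^2$ are excluded. Hence $sm$ rejections can be forced. □

For polynomial $q$ the theorem gives $\Omega(n)$ and $\Omega(n^2/\log n)$ proposals. With $k=\lfloor n/4\rfloor$, part 1 also shows that questions alone must be exponential in number. The stability questions of [20] do not change this, since by Lemma 2.1 all of them are answered by the $\binom n2$ questions that determine $G_V$.

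If computing time is disregarded, short refutations close the remaining gap. The argument is the majority-vote technique of [6, 8].

**Proposition 6.3** *For $\mathcal F_h$ and $\mathcal F_s$, a P-map or a refutation can be found with $O(n^5)$ questions and $O(n^2/\log n)$ proposals.*

*Proof.* The candidates are the graphs of the family that agree with all answers so far. Initially there are at most $5^{n^2}$, and if none is left we have a refutation. Let $n$ be so large that $n^3$ exceeds the bound of Theorem 5.3.

If for some triplet each of the two answers is given by at least a fraction $n^{-3}$ of the candidates, we ask it. This happens $O(n^5)$ times. Otherwise the relation defined by majority vote agrees with some candidate on any $n^3$ triplets. By Theorem 5.3 it has a P-map in the family, which we propose. A rejection leaves less than a fraction $n^{-3}$ of the candidates. □

## 7 Conclusion

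The stable part of a relation with a P-map amounts to a single undirected graph. The ranges of its statements, by contrast, order the variables sufficiently to build the network. We used this to show that a P-map can be constructed or refuted in polynomial time, also in the presence of hidden and selection variables. For DAGs, the number of proposals and the size of the shortest refutation are both linear in the worst case.

Two gaps remain for hidden variables. The worst-case size of a shortest refutation lies between $n-2$ and $O(n^2)$, and we attain the optimal number of proposals only without a bound on computing time. Our results also presuppose an expert who makes no errors and who can name an independence that a draft misses. With data in place of the expert, Theorem 6.1 reduces construction to the search for such an independence, but does not make that search efficient.
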